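# Partial Optimality in Submodular Multi-Label Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we give a short proof of the main theorem of Petterson and Caetano, which states that the labels returned by their constraint generation algorithm for the $F$-score all belong to one optimal solution. The key step is to add a whole graph-cut solution to an optimal solution at once. A single chain of three inequalities shows that the union is still optimal, and this replaces the lemma, corollary, proposition and exchange argument of the original proof. The proof relies on no external result and allows ties to be broken arbitrarily. We also recover the accompanying certificate of optimality.

## 1 Introduction

Training a max-margin multi-label classifier requires repeatedly finding a set of labels that maximises the sum of the model score and the loss. When pairs of labels can only reinforce each other, the score alone can be maximised by graph-cuts. The loss derived from the $F$-score makes the task harder, since its denominator depends on how many labels are selected.

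Petterson and Caetano [1] deal with this by fixing that number at a trial value $k$, running graph-cuts, and updating $k$. Their main theorem says that the output is *partially optimal*: it can be completed to an optimal solution by adding labels. Their proof has four stages. It shows that maximisers for different $k$ are nested, that the maximum values grow with $k$, and that some optimal solution has at least as many labels as the output. It then inserts a missing label into such a solution to obtain a contradiction.

In this paper we prove the theorem by one direct comparison. The labels that a graph-cut solution would add to an optimal solution are worth at least as much there as they were in the graph-cut solution, provided the union has at least $k$ labels. We never compare maximisers for two values of $k$, partition the solutions by cardinality, or argue by induction over the iterations.

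**Related Work.** The model, the algorithm and both theorems below come from [1], which contains the only earlier proof known to us. Comparing two sets through their union and intersection is a classical device. Topkis [2] uses it to show that optimisers of a parametric submodular problem move monotonically, and the nesting lemma of [1] is an instance of his result. Showing that a partial assignment can be imposed on a solution at no cost is also a standard route to partial optimality, known as an autarky argument. The closest in spirit is Kovtun's method of auxiliary submodular problems [3], as presented by Shekhovtsov and Hlaváč [4, Sections 1.5 and 2]. That method treats fixed pairwise energies. Our contribution is to apply the same idea directly to the cardinality-dependent objective of [1]. Later work on this learning problem studies statistical consistency [5] and other approaches to loss-augmented inference [6].

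## 2 The Model

We identify a vector $y\in\{0,1\}^V$ with the set $Y\subseteq\{1,\dots,V\}$ of its nonzero entries. We fix one training instance and write $T$ for its set of true labels ($y^n$ in [1]).

### 2.1 Score and Loss

The score of $Y$ is $\sum_{i,j\in Y}A_{ij}$, where $A$ is a real matrix with non-negative off-diagonal entries (upper-triangular in [1]). The loss is $1-2|Y\cap T|/(|Y|+|T|)$, where the fraction is taken to be zero if $T$ is empty.

### 2.2 Fixing the Cardinality

For $0\le k\le V$, let $A^{[k]}$ be the matrix obtained from $A$ by subtracting $2/(k+|T|)$ from each diagonal entry $A_{ii}$ with $i\in T$. Define

$$g_k(Y)=\sum_{i,j\in Y}A^{[k]}_{ij},\qquad G(Y)=g_{|Y|}(Y). \tag{1}$$

Up to the constant $1$, the function $G$ is the score plus the loss. Two properties are immediate from the definition:

- **(a)** every entry of $A^{[k]}$ is non-decreasing in $k$;
- **(b)** every off-diagonal entry of $A^{[k]}$ is non-negative.

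## 3 Constraint Generation

**Optimisation Problem.** The task is to maximise $G$ (equation 8 of [1]), and we call its maximisers *optimal solutions*. A set is *partially optimal* if it is contained in an optimal solution.

**Algorithm.** By (b), each $g_k$ can be maximised by graph-cuts. Algorithm 1 below is Algorithm 2 of [1] in set notation. Line 3 may return any maximiser.

> **Algorithm 1** Constraint Generation [1]
>
> 1: $k=0$
> 2: **while** $k\le V$ **do**
> 3: &emsp; choose $S_k\in\operatorname{argmax}_S g_k(S)$
> 4: &emsp; **if** $|S_k|>k$ **then** $k_{max}=|S_k|$; $k=k_{max}$
> 5: &emsp; **else if** $|S_k|=k$ **then** $k_{max}=|S_k|$; $k=k_{max}+1$
> 6: &emsp; **else** $k=k+1$
> 7: **end while**
> 8: **return** $S_{k_{max}}$

The output is well defined: $k$ increases in every iteration, the first iteration assigns $k_{max}$, and any value assigned to $k_{max}$ is the index of the current or the next iteration.

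**Theorem 1** *The set $S_{k_{max}}$ returned by Algorithm 1 is partially optimal. In fact, it is contained in every optimal solution that is maximal under inclusion.*

Appendix A gives the proof. The first sentence is Theorem 1 of [1], and the second identifies optimal solutions that always serve as completions. Only (a) and (b) are used, so the theorem holds for any family of matrices with these two properties.

## 4 Certificate of Optimality

Theorem 1 implies that the output is optimal unless one of its supersets is better, and this is the basis of the test in [1]. Write $K=k_{max}$ and $O=S_K$, and let

$$\beta=\max_{Y\supsetneq O}\,\bigl[g_K(Y)-g_K(O)\bigr],\qquad \epsilon=\frac{2}{K+|T|}-\frac{2}{V+|T|}, \tag{2}$$

with $\beta=-\infty$ if $O$ contains every label, and $\epsilon=0$ if $T$ is empty. We can compute $\beta$ with one graph-cut for each label outside $O$, by forcing that label and all of $O$ to be selected.

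**Theorem 2** *If $|O|=K$ and $\beta+\epsilon|T|\le0$, then $O$ is an optimal solution.*

This is Theorem 2 of [1], where the equality $|O|=K$ is taken for granted. We state it explicitly because ties can make it fail. Theorem 1 does not need it.

## 5 Examples

Two instances with $V=2$, $T=\{1\}$ and $A_{21}=0$ explain the form of our argument.

**Adding labels together.** Let $A_{11}=A_{22}=-1$ and $A_{12}=8/3$. Then

$$G(\emptyset)=G(\{1,2\})=0,\qquad G(\{1\})=-2,\qquad G(\{2\})=-1.$$

The algorithm finds $S_0=S_1=\emptyset$ and may return $S_2=\{1,2\}$. Adding either returned label alone to the optimal solution $\emptyset$ destroys optimality, while adding both preserves it. The single-label insertion used in [1] therefore does not follow from (a) and (b): the calculation there omits the diagonal entry of the inserted label. Taking the whole union avoids this difficulty.

**Ties.** Let $A_{11}=3$ and $A_{12}=A_{22}=0$. The algorithm may choose $S_0=\{1,2\}$ and then $S_2=\{1\}$, so that $K=2$ but $|O|=1$. As Theorem 1 guarantees, $O$ lies inside the unique optimal solution $\{1,2\}$. Here $\beta=\epsilon=0$ although $O$ is not optimal, so the condition $|O|=K$ cannot be dropped from Theorem 2.

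## 6 Conclusion

We proved the partial optimality theorem of [1] by comparing the gain from one block of labels in two different sets. The comparison needs only that the matrix entries are non-decreasing in $k$ and non-negative off the diagonal, and it covers every way of breaking ties.

## Appendix A

**Proof of Theorem 1** Let $Y$ be an optimal solution that is maximal under inclusion. We first show that

$$\text{if } S \text{ maximises } g_k \text{ and } k\le|S\cup Y|, \text{ then } S\subseteq Y. \tag{3}$$

With $m=|S\cup Y|$, we have

$$G(S\cup Y)-G(Y)\;\ge\;g_m(S\cup Y)-g_m(Y)\;\ge\;g_k(S)-g_k(S\cap Y)\;\ge\;0. \tag{4}$$

The first inequality follows from (a), since $|Y|\le m$. The last holds because $S$ maximises $g_k$. In the middle one, the left side sums $A^{[m]}_{ij}$ over the pairs in $(S\cup Y)^2\setminus Y^2$, and the right side sums $A^{[k]}_{ij}$ over the subset $S^2\setminus Y^2$. Each shared pair contributes at least as much on the left, by (a) and $k\le m$. Each remaining pair joins a label of $S\setminus Y$ with a label of $Y\setminus S$, so its contribution is non-negative by (b).

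By (4), $S\cup Y$ is optimal, so it equals $Y$ by maximality. This proves (3).

Now let $k$ be the index of the last iteration that assigns $k_{max}$, so that $k\le|S_k|=k_{max}$. Applying (3) to $S_k$ gives $S_k\subseteq Y$, and hence $k_{max}\le|Y|$. Thus (3) also applies to $S_{k_{max}}$, and gives $S_{k_{max}}\subseteq Y$. ■

**Proof of Theorem 2** By Theorem 1 there is an optimal solution $Y\supseteq O$. If $Y=O$ we are done. Otherwise (a), the definitions (2) and the two hypotheses give

$$G(Y)\le g_V(Y)\le g_K(Y)+\epsilon|T|\le g_K(O)+\beta+\epsilon|T|\le g_K(O)=G(O),$$

so $O$ is optimal too. ■
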